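\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{On a sharp Pollaczek--Khinchine bound for a structured batch arrival system with any number of weighted fair queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ queues that share a server under generalized processor sharing. Work arrives in Poisson batches that may feed several queues at once, and possibly also as constant flows. The total load is less than one and the batches have finite second moments. We obtain a closed formula for the largest mean workload that each class can have, given the weights and the mean and variance of the input of every class. The formula holds for every $N$, and a single input attains it for all classes together. Under a third moment condition it also gives the mean workload of each particular system, up to a factor that depends only on $N$ and on a normalized third moment. We deduce that mean workload targets which some scheduling policy guarantees for all inputs with given means and variances can be guaranteed, with arbitrarily small slack, by fixed weights. Finally, we bound the mean orbit lengths of a retrial system with $N$ weighted fair orbit queues, when either arrivals are single or retrial rates are equal. This last bound is not claimed to be sharp.\\
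\textbf{Keywords} Generalized processor sharing, Structured batch arrivals, Pollaczek--Khinchine formula, Achievable region, Weighted fair orbit queues.
\end{abstract}

\section{Introduction}
How does the mean delay of a class in a weighted fair system depend on the weights? We study this question for a server of unit speed that is shared by $N$ classes. Class $j$ has a weight $\phi_j>0$, and the backlogged classes are served at rates proportional to their weights. This is generalized processor sharing (GPS).

Work arrives in structured batches. One arrival may bring work to several classes, and the amounts may depend on each other in any way. Let $\rho_j$ and $\sigma_j^2$ be the mean and the variance of the work that class $j$ receives per unit time. For $N=1$ these numbers determine the mean workload, through the Pollaczek--Khinchine formula. For $N\ge2$ they do not, and we look for the best bound that they allow.

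The answer comes from a static problem. Give each class $j$ the constant demand $\rho_j+\gamma\sigma_j$, and divide the unit capacity among these demands in the weighted max-min fair way. Let $u_i(\gamma)$ be the part of the demand of class $i$ that is not met. We prove that the stationary workload $W_i$ of class $i$ satisfies
\begin{equation}\label{K}
\E W_i\le K_i:=\int_0^\infty\frac{u_i(\gamma)}{\gamma^3}\,d\gamma ,
\end{equation}
and that equality holds for a suitable input with the same means and variances. The integral reduces to a sum of at most $N$ rational terms.

\paragraph{Applications}
GPS is the reference model for weighted fair queueing in packet networks \cite{pg}. Its inputs are dependent whenever one message or request generates traffic of several types. An operator can measure the mean and variance of each stream, but seldom their joint law. Formula (\ref{K}) tells exactly which mean delays can be promised on that information, and it leads to the weights that keep the promise. Weighted fair sharing also occurs between the relays of a cooperative wireless network, which Dimitriou \cite{dim} models as the orbits of a retrial queue.

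\paragraph{Contribution and related work}
For two classes, stationary transforms can be obtained from boundary value problems \cite{fi,cb,bi}. Walraevens, van Leeuwaarden and Boxma \cite{wlb} proposed to expand them in powers of the weight. Dimitriou \cite{dim} applied both methods to two weighted fair orbit queues with structured batch arrivals, and raised the problem of treating more than two queues. That problem is our starting point.

For general $N$, Parekh and Gallager \cite{pg} found the worst-case backlog under deterministic leaky bucket constraints, and Burchard and Liebeherr \cite{bl} extended their service guarantee by means of max-min fair allocations. For random input there are tail bounds \cite{ys,ztk}, tail asymptotics \cite{bbj} and heavy traffic limits \cite{rr}. We know of no earlier bound on the mean workload of each class that is sharp for all weights. Our results are the following.
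\begin{enumerate}
\item $K_i$ is the maximum of $\E W_i$ over all inputs of the model with given means and variances (Theorem \ref{main}). For every input, the total error $\sum_i(K_i-\E W_i)$ is known exactly.
\item Under a third moment condition, $\E W_i\ge cK_i$ (Theorem \ref{lower}). The constant depends only on $N$ and on a normalized third moment. So $K_i$ has the right order for independent inputs too, uniformly in the weights and up to saturation.
\item As far as guarantees over all these inputs are concerned, fixed weights come arbitrarily close to any scheduling policy. Suitable weights are found by maximizing a concave function (Theorem \ref{design}).
\item For a retrial system with $N$ weighted fair orbit queues, a bound of the same form holds with an extra factor $4$, provided that arrivals are single or retrial rates are equal (Theorem \ref{retrial}).
\end{enumerate}

Several of our tools are known. Comparison with separate constant-rate queues along a feasible ordering comes from \cite{pg,ztk}, and Lemma \ref{dom} is a version of the sample path inequality of \cite{ztk}. Monotonicity and comparison with permanently backlogged classes are standard \cite{kw,bbj}, as are second moment identities \cite{king,bpt}. Ordered inputs are known to make some multidimensional queues solvable \cite{kella,bbrw}, and our extremal input is of that kind. Theorem \ref{design} follows the achievable region approach \cite{cm,fg}.

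The new step is the following. The sample path inequality bounds the workload of a class \emph{plus} a multiple of the workload of the classes that are better protected. To reach (\ref{K}) the second term must be removed, but it has no matching lower bound. We avoid this by giving the class an extra server of speed $y$. The unwanted term does not depend on $y$, and a monotonicity property in $y$ turns the bound on the sum into a sharp bound on its increments.

Section \ref{model} defines the model and evaluates $K_i$. Sections \ref{upper} and \ref{third} contain the upper and lower bounds. Section \ref{weights} treats the choice of weights and Section \ref{orbits} the retrial system. Special cases are worked out in Section \ref{special}.

\section{The model}\label{model}
For a vector $z$ and a set $S\subseteq\{1,\dots,N\}$, write $z_S=\sum_{j\in S}z_j$, $z_{<k}=\sum_{j<k}z_j$ and $\bar z=\sum_jz_j$.

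The \emph{fair allocation} $x(d)$ of a demand vector $d\in[0,\infty]^N$ is
\[
x_j(d)=\min\{d_j,\phi_jv(d)\}.
\]
Here the \emph{level} $v(d)$ is $\infty$ if $\bar d\le1$, and otherwise it is the unique number for which $\sum_jx_j(d)=1$. The level is nonincreasing in $d$. The system operates as follows.
\begin{enumerate}
\item Batches arrive according to a Poisson process of rate $\lambda$. They bring independent copies of a nonnegative work vector $B=(B_1,\dots,B_N)$. Class $j$ may also receive a constant flow of rate $a_j\ge0$. Its total input in $(s,t]$ is denoted by $A_j(s,t]$.
\item We put $\rho_j=a_j+\lambda\E B_j$ and $\sigma_j^2=\lambda\E B_j^2$, and assume throughout that
\begin{equation}\label{ass}
\bar\rho<1,\qquad 0<\sigma_j<\infty\quad(j=1,\dots,N).
\end{equation}
\item At time $t$, the demand of class $j$ is $\infty$ if its workload $W_j(t)$ is positive, and $a_j$ otherwise. The service rates $x_j(t)$ are the fair allocation of these demands.
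\end{enumerate}
Between batches the level can only rise, so the paths are piecewise linear. The total workload is that of a single queue of unit speed.

Let $d(\gamma)=\rho+\gamma\sigma$ and $u_i(\gamma)=d_i(\gamma)-x_i(d(\gamma))$, and define $K_i$ by (\ref{K}). To evaluate it we number the classes recursively. Suppose that classes $1,\dots,k-1$ have been chosen, and let $\Phi_k$ be the total weight of the remaining ones. For a remaining class $i$, put
\[
\theta_{ik}=\frac{\phi_i}{\Phi_k},\qquad v_k(\gamma)=\frac{1-d_{<k}(\gamma)}{\Phi_k},\qquad \ell_{ik}(\gamma)=d_i(\gamma)-\phi_iv_k(\gamma).
\]
The affine function $\ell_{ik}$ has slope $s_{ik}=\sigma_i+\theta_{ik}\sigma_{<k}$ and root
\begin{equation}\label{root}
\frac{\theta_{ik}(1-\rho_{<k})-\rho_i}{\sigma_i+\theta_{ik}\sigma_{<k}}.
\end{equation}
Take as class $k$ a remaining class whose root is largest, and call this root $\gamma_k$. Put $\gamma_0=\infty$.

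\begin{lemma}\label{static}
We have $\gamma_1\ge\dots\ge\gamma_N=(1-\bar\rho)/\bar\sigma>0$. For finite $\gamma\in[\gamma_k,\gamma_{k-1}]$,
\begin{equation}\label{split}
d_j(\gamma)\le\phi_jv_k(\gamma)\quad(j<k),\qquad d_j(\gamma)\ge\phi_jv_k(\gamma)>0\quad(j\ge k).
\end{equation}
The function $u_i$ vanishes on $(0,\gamma_i]$ and equals $\ell_{ik}$ on $[\gamma_k,\gamma_{k-1}]$ for $k\le i$. It is increasing and concave on $[\gamma_i,\infty)$. Moreover,
\begin{equation}\label{Ksum}
K_i=\frac12\sum_{k=1}^is_{ik}\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big),\qquad\sum_{i=1}^NK_i=\frac{\bar\sigma^2}{2(1-\bar\rho)}.
\end{equation}
\end{lemma}

\begin{proof}
For $k<N$ we have $\Phi_{k+1}(v_{k+1}-v_k)=-\ell_{kk}$. Hence $\ell_{i,k+1}(\gamma_k)=\ell_{ik}(\gamma_k)\ge0$ for $i>k$, which gives $\gamma_{k+1}\le\gamma_k$. The value of $\gamma_N$ follows from $\ell_{NN}(\gamma)=\bar\rho+\gamma\bar\sigma-1$.

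Let $\gamma\in[\gamma_k,\gamma_{k-1}]$. For $j<k$ we have $\ell_{jj}(\gamma)\le0$. Therefore $0<v_1\le\dots\le v_k$ and $d_j\le\phi_jv_j\le\phi_jv_k$ at this point. For $j\ge k$ we have $\ell_{jk}(\gamma)\ge0$. This proves (\ref{split}).

It follows that $\sum_j\min\{d_j,\phi_jv_k\}=1$, which identifies the fair allocation and hence $u_i$. Concavity holds because $s_{ik}$ increases with $k$. Integration by parts gives $K_i=\frac12\int u_i'(\gamma)\gamma^{-2}d\gamma$, which is the first formula in (\ref{Ksum}). The second follows from $\sum_iu_i(\gamma)=(\bar\rho+\gamma\bar\sigma-1)^+$.
\end{proof}

\section{The case of arbitrarily distributed batches}\label{upper}
We need two sample path comparisons. In both, some classes may have infinite workload, and then they are backlogged for ever.

\begin{lemma}\label{mono}
Consider two systems with the same weights and flows. Suppose that $W\le W'$ initially, and that the second system receives every batch that the first one receives. Then $W\le W'$ at all later times.
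\end{lemma}

\begin{proof}
Consider $\sum_j(W_j-W'_j)^+$, omitting the terms with $W_j'=\infty$. Batches do not increase this sum. Between batches its derivative is almost everywhere $x_J(d')-x_J(d)$, where $J=\{j:W_j>W_j'\}$ and $d,d'$ are the current demands.

Suppose that $J\ne\emptyset$. Then $d_j=\infty$ on $J$, and $d_j\le d'_j$ off $J$. If $v(d)\ge v(d')$, then $x_j(d)\ge x_j(d')$ on $J$. Otherwise $x_j(d)\le x_j(d')$ off $J$, and $x_J(d)=1-x_{J^c}(d)\ge x_J(d')$. So the derivative is never positive, and the sum stays at zero.
\end{proof}

Let $Q_j^\gamma$ be the workload of a separate queue with input $A_j$ and constant speed $d_j(\gamma)$. In steady state, the Pollaczek--Khinchine formula gives
\begin{equation}\label{pk}
\E Q_j^\gamma=\frac{\sigma_j^2}{2(d_j(\gamma)-\rho_j)}=\frac{\sigma_j}{2\gamma}.
\end{equation}
When class $i$ is backlogged, the service rates sum to one and $x_j/\phi_j\le x_i/\phi_i$ for all $j$. Thus
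\begin{equation}\label{share}
x_i(t)\ge\theta_{ik}\,(1-x_{<k}(t))\qquad\text{if }W_i(t)>0\text{ and }k\le i.
\end{equation}

\begin{lemma}\label{dom}
Let $1\le k\le N+1$ and $0<\gamma\le\gamma_{k-1}$. Suppose that classes $1,\dots,k-1$ start empty.
\begin{enumerate}
\item[(a)] At all times $W_{<k}\le Q^\gamma_{<k}$.
\item[(b)] Let $i\ge k$ and $y\ge0$. Let $R$ be the workload of an initially empty queue with input $A_i$, which is served at rate at least $\theta_{ik}(1-x_{<k})+y$ while it is nonempty. Let $\tau$ be the age of its current busy period, with $\tau=0$ if $R=0$. Then
\[
R+\theta_{ik}W_{<k}\le Q_i^\gamma+\theta_{ik}Q^\gamma_{<k}+\tau\,(\ell_{ik}(\gamma)-y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that (a) implies (b) for the same $k$. Write $\theta=\theta_{ik}$, fix $t$, and let $s=t-\tau$. Either $R(s)=0$ or $R(s-)=0$; in the second case read $s-$ for $s$ below. Adding the balance equations of the queues gives
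\[
R(t)+\theta W_{<k}(t)\le A_i(s,t]+\theta\big(W_{<k}(s)+A_{<k}(s,t]\big)-(\theta+y)\tau .
\]
Now use (a) at time $s$, and the inequality $Q_j^\gamma(s)+A_j(s,t]\le Q_j^\gamma(t)+d_j(\gamma)\tau$. Since $d_i+\theta d_{<k}-\theta=\ell_{ik}$, we obtain (b).

We prove (a) by induction, the case $k=1$ being trivial. Let $\gamma\le\gamma_k$, so that $\ell_{kk}(\gamma)\le0$. By (\ref{share}) we may apply (b) with $i=k$, $y=0$ and $R=W_k$. This gives $W_k+\theta_{kk}W_{<k}\le Q_k^\gamma+\theta_{kk}Q_{<k}^\gamma$. Adding $1-\theta_{kk}$ times (a) yields (a) for $k+1$.
\end{proof}

Stationary versions are constructed by starting all finite queues empty at time $-n$ and letting $n\to\infty$. For any $\gamma>0$, the stationary queues $Q_1^\gamma,\dots,Q_N^\gamma$ are simultaneously empty with positive probability, because of long gaps between batches. By ergodicity this happens at arbitrarily remote past times. Every finite queue below is dominated, through Lemma \ref{dom}, by a combination of such queues. It is therefore empty at those times, and its value at a given time does not depend on $n$ once $n$ is large. The limits are jointly stationary, depend only on past arrivals, and satisfy Lemmas \ref{mono} and \ref{dom}.

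\subsection{Main result}
We call the batches \emph{synchronous} if $B$ is a random multiple of a fixed vector.

\begin{theorem}\label{main}
Assume (\ref{ass}). For every $N$, all weights and every law of $B$,
\begin{equation}\label{result}
\E W_i\le K_i\quad(i=1,\dots,N),\qquad\sum_{i=1}^N(K_i-\E W_i)=\frac{\bar\sigma^2-\lambda\E\bar B^2}{2(1-\bar\rho)}.
\end{equation}
If the batches are synchronous, then $\E W_i=K_i$ for all $i$. Such an input exists for all positive vectors $\rho,\sigma$ with $\bar\rho<1$. Hence $K_i$ is the maximum of $\E W_i$ over all inputs with the given $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
Fix $i$.

\emph{Step 1: auxiliary systems.} For $k\le i$, let $W^{(k)}$ be the system with the same input in which classes $k,\dots,N$ have infinite workload. Put
\[
Z_k=W^{(k)}_{<k},\qquad r_k=\theta_{ik}\big(1-x^{(k)}_{<k}\big).
\]
Thus $r_k$ is $\phi_i$ times the level in that system. For $y\ge0$, let $R_k^y$ be the workload of a queue with input $A_i$ and speed $r_k(t)+y$. This queue has no influence on $W^{(k)}$.

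Lemma \ref{mono} gives $W\le W^{(i)}\le\dots\le W^{(1)}$, so the levels are ordered in the opposite way. Consequently
\begin{equation}\label{chain}
W_i\le R_i^0,\qquad R_k^y\le R_{k-1}^y\quad(2\le k\le i).
\end{equation}

\emph{Step 2: a bound on a sum.} Fix $k\le i$, and write $\theta=\theta_{ik}$ and $s=s_{ik}$. For finite $\gamma\in(0,\gamma_{k-1}]$ such that $y=\ell_{ik}(\gamma)\ge0$, define
\[
U^\gamma=R_k^y+\theta Z_k .
\]
Lemma \ref{dom}(b), applied to $W^{(k)}$, and (\ref{pk}) give
\begin{equation}\label{Ubound}
\E U^\gamma\le\frac{s}{2\gamma}.
\end{equation}

\emph{Step 3: $\gamma\,\E U^\gamma$ is nondecreasing in $\gamma$.} At a batch, $U^\gamma$ jumps by $J=B_i+\theta B_{<k}$. Let
\[
L^y=(r_k+y-a_i)^+\,\mathbf 1\{R_k^y=0\}
\]
be the unused speed of the queue $R_k^y$. Between batches, almost everywhere,
\begin{equation}\label{drift}
\frac{dU^\gamma}{dt}=a_i+\theta a_{<k}-\theta-y+L^y=-\lambda\E J-\gamma s+L^y .
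\end{equation}
The increment $U^\gamma(1)^2-U^\gamma(0)^2$ is integrable, by (\ref{Ubound}), $\E J^2<\infty$ and the boundedness of $L^y$. Its two terms have the same law, so its mean is zero (truncate both terms and use dominated convergence). Computing this mean from (\ref{drift}) and the Poisson jumps, we obtain
\[
0=-2\gamma s\,\E U^\gamma+2\E[U^\gamma L^y]+\lambda\E J^2 .
\]
Since $R_k^yL^y=0$, this reads
\begin{equation}\label{identity}
2s\gamma\,\E U^\gamma=\lambda\E J^2+2\theta\,\E[Z_kL^y].
\end{equation}
When $\gamma$ increases, so does $y$. Then $R_k^y$ decreases and $L^y$ increases on every sample path, while $Z_k\ge0$ and $J$ do not change. Thus the right side of (\ref{identity}) is nondecreasing in $\gamma$.

\emph{Step 4: increments.} Put $y_k=u_i(\gamma_k)$, so that $y_i=0$. For $2\le k\le i$, Lemma \ref{static} gives $y_k=\ell_{ik}(\gamma_k)$ and $y_{k-1}=\ell_{ik}(\gamma_{k-1})$. The term $\theta Z_k$ cancels in the following difference. By Step 3 and then (\ref{Ubound}),
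\[
\E R_k^{y_k}-\E R_k^{y_{k-1}}=\E U^{\gamma_k}-\E U^{\gamma_{k-1}}
\le\Big(\frac{\gamma_{k-1}}{\gamma_k}-1\Big)\E U^{\gamma_{k-1}}
\le\frac{s_{ik}}2\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big).
\]
Together with (\ref{chain}) this gives
\[
\E R_k^{y_k}\le\E R_{k-1}^{y_{k-1}}+\frac{s_{ik}}2\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big).
\]
For $k=1$, (\ref{Ubound}) says that $\E R_1^{y_1}\le s_{i1}/(2\gamma_1)$. Summing over $k$ and using (\ref{Ksum}), we conclude that $\E W_i\le\E R_i^0\le K_i$.

\emph{Step 5: equality.} The total workload has mean $\lambda\E\bar B^2/(2(1-\bar\rho))$. Subtracting this from the second formula in (\ref{Ksum}) gives the identity in (\ref{result}). For synchronous batches $\lambda\E\bar B^2=\bar\sigma^2$. The nonnegative numbers $K_i-\E W_i$ then sum to zero, so they all vanish.

Finally, given $\rho$ and $\sigma$, take $h\ge\max_j\sigma_j/\rho_j$. The input with $B=h\sigma$, $\lambda=h^{-2}$ and $a=\rho-\sigma/h$ is synchronous and has the required moments.
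\end{proof}

When the covariances are known, (\ref{identity}) yields a further bound. We use the Harris--FKG inequality for Poisson processes \cite[Theorem 20.4]{lp}: two square integrable functions of a Poisson process that do not decrease when points are added have nonnegative covariance.

\begin{proposition}
Assume (\ref{ass}). If $k\le i$ and $\theta_{ik}(1-\rho_{<k})>\rho_i$, then
\[
\E W_i\le\frac{\lambda\E(B_i+\theta_{ik}B_{<k})^2}{2\big(\theta_{ik}(1-\rho_{<k})-\rho_i\big)}.
\]
\end{proposition}

\begin{proof}
Take for $\gamma$ the root (\ref{root}), which lies in $(0,\gamma_k]$. Then $y=0$. By Lemma \ref{mono}, adding batches increases $Z_k$ and decreases $L^0$. By (\ref{drift}) and stationarity, $\E L^0=\gamma s$. The Harris--FKG inequality, applied to truncations of $Z_k$, gives $\E[Z_kL^0]\le\gamma s\,\E Z_k$. So (\ref{identity}) yields $\E R_k^0\le\lambda\E J^2/(2\gamma s)$, and $W_i\le R_k^0$ by (\ref{chain}).
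\end{proof}

\section{The case of batches with a finite third moment}\label{third}
We now show that $K_i$ also describes inputs that are far from synchronous.

\begin{theorem}\label{lower}
Assume (\ref{ass}), and suppose that $\lambda\E B_j^3\le\kappa\sigma_j^4$ for all $j$. There is a constant $c(N,\kappa)>0$, depending on nothing else, such that
\[
c(N,\kappa)\,K_i\le\E W_i\le K_i\qquad(i=1,\dots,N).
\]
\end{theorem}

For independent Poisson streams of exponential jobs one can take $\kappa=3/(2\min_j\rho_j)$, whatever the mean job sizes. Dependence on $N$ cannot be avoided. For independent identical classes with equal weights, symmetry and (\ref{result}) give $\E W_i=K_i/N$.

\begin{proof}
Write $\gamma=\gamma_i$, $T=1/(4\gamma^2)$ and $h=T/(8N)$. We construct an event, of probability bounded below in terms of $N$ and $\kappa$, on which $W_i(T)\ge K_i/8$.

\emph{Step 1: reference demands.} One of the $N$ intervals $(m\gamma,(m+1)\gamma)$, $m=2,\dots,N+1$, contains no $\gamma_j$. Call its left endpoint $g$. Then $[g,g+\gamma]\subseteq[\gamma_k,\gamma_{k-1}]$ for some $k\le i$. Put $S=\{1,\dots,k-1\}$, $F=\{k,\dots,N\}$, $d=d(g)$ and $v=v_k(g)$. By (\ref{split}) at $g$ and at $g+\gamma$, and since $v_k$ is nonincreasing,
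\begin{equation}\label{ref}
d_j+\gamma\sigma_j\le\phi_jv\quad(j\in S),\qquad d_j\ge\phi_jv\quad(j\in F),\qquad d_S+\phi_Fv=1 .
\end{equation}
The function $u_i$ is increasing and concave on $[\gamma,\infty)$ and vanishes at $\gamma$. Hence $u_i(z\gamma)\le u_i(2\gamma)\max\{1,z-1\}$ for $z\ge1$, and
\begin{equation}\label{scale}
K_i\le\frac{3u_i(2\gamma)}{4\gamma^2}\le3Tu_i(g),\qquad\gamma s_{ik}\le u_i(g).
\end{equation}

\emph{Step 2: the event.} Call class $j$ \emph{large} if $\gamma\sigma_j\ge1$. Large classes belong to $F$, by (\ref{ref}). Class $i$ is not large, because $d_i(\gamma)\le1$ and $\rho_i>0$. For large $j$ let $E_j=\{W_j(0)>T\}$. For the other classes let
\[
E_j=\big\{A_j(s,t]\ge d_j((N+2)\gamma)(t-s)-\gamma\sigma_jh\ \text{ for all }0\le s\le t\le T\big\}.
\]
Appendix \ref{app} shows that $\Pb(E_j)\ge p$ for some $p=p(N,\kappa)>0$. These events are preserved when batches are added. By the Harris--FKG inequality their intersection has probability at least $p^N$. We work on this intersection from now on. Large classes are then backlogged on $[0,T]$, and the others satisfy
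\begin{equation}\label{tube}
A_j(s,t]\ge(d_j+\gamma\sigma_j)(t-s)-\gamma\sigma_jh .
\end{equation}

Let $D_j(s,t]$ be the service given to class $j$ in $(s,t]$, and let $V(t)=\int_0^t\max_j(x_j(r)/\phi_j)\,dr$. Then $D_j(s,t]\le\phi_j(V(t)-V(s))$, with equality if $j$ is backlogged on $(s,t)$.

We shall use the following observation twice. Suppose that $V(t')-V(s)\ge w(t'-s)$ for all $s\in[t_0,t']$, where $[t_0,t']\subseteq[0,T]$. Then every class that is not large satisfies
\begin{equation}\label{service}
D_j(t_0,t']\ge\min\{d_j+\gamma\sigma_j,\ \phi_jw\}\,(t'-t_0)-\gamma\sigma_jh .
\end{equation}
Indeed, split the interval at the supremum of the times at which class $j$ is empty, or at $t_0$ if there are none. All work that arrived before this time has been served by then, so (\ref{tube}) applies to the first part. On the second part the class is backlogged.

\emph{Step 3: all classes of $F$ are backlogged on $(T/2,T]$.} Take the classes of $F$ that are not large in decreasing order of $\sigma_j/\phi_j$. Let $q$ be one of them. Suppose that the large classes and the predecessors of $q$ are backlogged on $(t_0,T]$. We claim that $q$ is backlogged on $(t_0+4h,T]$.

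Suppose instead that $W_q(t)=0$ for some $t\in(t_0+4h,T]$, and put $w=v+\gamma\sigma_q/(2\phi_q)$. For $t_0\le s<t-2h$, (\ref{ref}) and (\ref{tube}) give
\[
\phi_q(V(t)-V(s))\ge A_q(s,t]>\phi_qw(t-s).
\]
So a point $t'$ that maximizes $V(s)-ws$ over $[t_0,t]$ satisfies $t'\ge t-2h$. In particular $\tau:=t'-t_0>2h$, and (\ref{service}) applies. The service in $(t_0,t']$ is then bounded below as follows.
\begin{itemize}
\item A large class or a predecessor of $q$ receives at least $\phi_jv\tau$.
\item Any other $j\in F$ has $\phi_jw\ge\phi_jv+\gamma\sigma_j/2$. It receives at least $\phi_jv\tau+\gamma\sigma_j(\tau/2-h)$, which exceeds $\phi_jv\tau$. Class $q$ is of this kind.
\item A class $j\in S$ receives at least $d_j\tau+\gamma\sigma_j(\tau-h)\ge d_j\tau$.
\end{itemize}
By (\ref{ref}) the total exceeds $\tau$, which is impossible. This proves the claim. We start from $t_0=0$ and apply it at most $N$ times; since $4Nh=T/2$, the step is complete.

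\emph{Step 4: growth of class $i$.} Let $t'$ maximize $V(s)-vs$ over $[T/2,T]$. Put $\tau=t'-T/2$ and $e=V(t')-V(T/2)-v\tau$. In $(T/2,t']$ the classes of $F$ receive $\phi_F(v\tau+e)$. By (\ref{service}) with $w=v$, those of $S$ receive at least $d_S\tau-\gamma\sigma_Sh$. Therefore $\phi_Fe\le\gamma\sigma_Sh$.

By the choice of $t'$ we have $D_i(T/2,T]\le\phi_i(vT/2+e)$. Using (\ref{tube}) and (\ref{scale}),
\[
W_i(T)\ge(d_i-\phi_iv)\frac T2-\gamma h\Big(\sigma_i+\frac{\phi_i}{\phi_F}\sigma_S\Big)\ge u_i(g)\Big(\frac T2-h\Big)\ge\frac38Tu_i(g)\ge\frac{K_i}8 .
\]
The theorem follows with $c(N,\kappa)=p^N/8$.
\end{proof}

\section{Reduction of the choice of weights to a concave program}\label{weights}
Fix positive vectors $\rho,\sigma$ with $\bar\rho<1$, and write $K(\phi)=(K_1,\dots,K_N)$. In this section the labels of the classes are fixed and do not depend on $\phi$.

A scheduling policy \emph{guarantees} a vector $z$ if, for every input with these $\rho$ and $\sigma$, the upper limit of the time average of each $W_j$ is almost surely at most $z_j$. The policy may know the law of the input, and even the future arrivals. Define
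\[
f(S)=\frac{(\sigma_S)^2}{2(1-\rho_S)}=\int_0^\infty\big(d_S(\gamma)-1\big)^+\frac{d\gamma}{\gamma^3}.
\]
For $\gamma>\gamma_N=(1-\bar\rho)/\bar\sigma$ and $\omega\in\mathbb R^N$, put
\[
\psi_\gamma(\omega)=\min_{0\le x\le d(\gamma),\ \bar x=1}\Big\{\sum_jx_j\log x_j+\omega\cdot(d(\gamma)-x)\Big\},\qquad
\Psi(\omega)=\int_{\gamma_N}^\infty\psi_\gamma(\omega)\frac{d\gamma}{\gamma^3}.
\]

\begin{theorem}\label{design}
\begin{enumerate}
\item[(a)] If some policy guarantees $z$, then $z_S\ge f(S)$ for all $S$.
\item[(b)] The map $\phi\mapsto K(\phi)$ is a bijection from the positive weight vectors, taken up to scale, onto
\[
\mathcal P=\big\{z:\ \bar z=f(\{1,\dots,N\}),\ z_S>f(S)\text{ for all nonempty proper }S\big\}.
\]
Its inverse is given by $\phi_j=e^{\omega_j}$, where $\omega$ maximizes the concave function $\Psi(\omega)-\omega\cdot z$.
\item[(c)] If $z_S>f(S)$ for all nonempty $S$, then GPS with suitable fixed weights guarantees $z$.
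\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under any policy, $W_S$ is at least the workload of a unit speed queue fed by the classes of $S$ alone. For a synchronous input the time average of the latter is $f(S)$.

(b) We have $\sum_{j\in S}u_j(\gamma)\ge(d_S(\gamma)-1)^+$. For nonempty proper $S$ the inequality is strict when $\gamma$ is large, because the other classes receive a positive rate. Hence $K(\phi)\in\mathcal P$.

By the Kuhn--Tucker conditions, the unique minimizer in $\psi_\gamma(\omega)$ is the fair allocation of $d(\gamma)$ for the weights $e^{\omega_j}$; compare \cite{fuj}. So $\psi_\gamma$ is concave and differentiable, with gradient $u(\gamma)$. Since $0\le u(\gamma)\le d(\gamma)$, we may differentiate under the integral, and $\nabla\Psi(\omega)=K(e^\omega)$.

Let $z\in\mathcal P$. The function $\Psi(\omega)-\omega\cdot z$ does not change when a constant is added to all coordinates. We may therefore assume that $\min_j\omega_j=0$. Write $\omega=\sum_mt_m\mathbf 1_{S_m}$, where $t_m>0$ and the $S_m$ are nested nonempty proper sets. The allocation that serves the demands in decreasing order of $\omega_j$ leaves the amount $(d_{S_m}(\gamma)-1)^+$ unmet in each $S_m$. We use it as a trial point. As $x_j\log x_j\le0$,
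\[
\Psi(\omega)-\omega\cdot z\le\sum_mt_m\big(f(S_m)-z_{S_m}\big)\le-\varepsilon\max_j\omega_j
\]
for some $\varepsilon>0$ that does not depend on $\omega$. So a maximizer exists, and there $K(e^\omega)=z$.

Once all $d_j(\gamma)\ge1$, we have $\psi_\gamma(\omega)=\omega\cdot d(\gamma)-\log\sum_je^{\omega_j}$. Hence $\Psi$ is strictly concave modulo constants, which gives uniqueness.

(c) For small $\varepsilon>0$ the vector $z-\varepsilon\mathbf 1$ satisfies the inequalities of (a). Lower its coordinates one at a time, as far as these inequalities allow, and call the result $b$. Every index lies in a set $S$ with $b_S=f(S)$. The integral formula shows that $f$ is supermodular, so such sets are closed under unions. Thus $\bar b=f(\{1,\dots,N\})$. For small $\eta>0$ the vector $(1-\eta)b+\eta K(\mathbf 1)$ lies in $\mathcal P$ and is at most $z$. By (b) it equals $K(\phi)$ for some $\phi$. Theorem \ref{main} and the ergodic theorem complete the proof.
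\end{proof}

\section{The case of weighted fair orbit queues}\label{orbits}
We turn to the $N$-class version of the retrial system of \cite{dim}. Batches of jobs of $N$ types arrive according to a Poisson process of rate $\lambda$, and every type occurs with positive probability. The server has no waiting room. If a batch finds it idle, one job starts service, selected by a fixed randomized rule that depends only on the batch. All other arriving jobs join the orbit of their type. A nonempty orbit $j$ retries at rate $\mu_j\phi_j/\phi_S$, where $S$ is the set of nonempty orbits. Service times are i.i.d., and both they and the batch sizes have finite second moments. We treat two cases:
\begin{itemize}
\item[(A)] every batch is a single job, and the $\mu_j$ are arbitrary;
\item[(B)] the batches are arbitrary, and $\mu_j=\mu$ for all $j$.
\end{itemize}

Let $Y_j$ be the number of jobs that join orbit $j$ between two consecutive departures, given that the first one leaves some orbit nonempty. In case (A) these are the arrivals during one service time. In case (B) the rest of a batch is added to them with probability $\lambda/(\lambda+\mu)$. In neither case does the law of $Y_j$ depend on the state. Put
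\[
m_j=1+\lambda/\mu_j,\qquad\rho_j=m_j\E Y_j,\qquad\sigma_j^2=m_j^2\,\E[Y_j(Y_j+1)].
\]
In this section, all quantities of Section \ref{model} are formed from these $\rho,\sigma$ and the weights $\phi_j(\lambda+\mu_j)$.

\begin{theorem}\label{retrial}
Suppose that (A) or (B) holds and that $\bar\rho<1$. Then the system is stable. Let $X_i$ be the stationary length of orbit $i$, observed at a departure in case (A) and conditionally on an idle server in case (B). Then
\[
m_i\,\E X_i\le2\max_{\gamma>0}\frac{u_i(\gamma)}{\gamma^2}\le4K_i .
\]
\end{theorem}

\begin{proof}
Run the chain of orbit lengths at departures in continuous time, with transitions at rate $1$. In case (B) only, reduce the rate in the zero state to $\lambda/(\lambda+\mu)$. A stationary law of this process $X(t)$ is the law in the statement. Start it at zero and put $W_j=m_jX_j$.

Let $x_j(t)$ be zero for empty orbits, and let the other $x_j(t)$ be proportional to $\phi_j(\lambda+\mu_j)$ with sum one. Jobs leave a nonempty orbit $j$ at rate
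\[
\frac{\mu_j\phi_j/\phi_S}{\lambda+\sum_{k\in S}\mu_k\phi_k/\phi_S}=\frac{x_j(t)}{m_j}.
\]
Therefore $A_j(t):=W_j(t)+\int_0^tx_j$ has drift $\rho_j$ outside the zero state, and drift at most $\rho_j$ in it. In particular $\bar W$ has drift $\bar\rho-1$ outside zero, and stability follows from Foster's criterion.

No more jobs can leave an orbit than have joined it. So the squared jumps of $A_j$ in $[0,t]$ have expected sum at most $m_j^2(\E Y_j^2+\E Y_j)t=\sigma_j^2t$. Let $Q_j^\gamma$ be the reflection at zero of $A_j(t)-d_j(\gamma)t$. We square it, as in Kingman's argument \cite{king}, and use $((q+z)^+)^2\le(q+z)^2$ at the jumps. This gives
\begin{equation}\label{kingman}
0\le\E Q_j^\gamma(t)^2\le\sigma_j^2t-2\gamma\sigma_j\int_0^t\E Q_j^\gamma(r)\,dr .
\end{equation}
The proof of Lemma \ref{dom} uses only the balance equations and (\ref{share}). It remains valid here, although $A_j$ has negative jumps.

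Let $g$ maximize $u_i(\gamma)/\gamma^2$, and put $s=2u_i(g)/g$. Then $g>\gamma_i$, and $s$ lies between the right and left derivatives of $u_i$ at $g$. So we can write
\[
s\,(\gamma-g/2)=\sum_kp_k\,\ell_{ik}(\gamma)\qquad\text{for all }\gamma,
\]
as a convex combination over those $k\le i$ for which $g\in[\gamma_k,\gamma_{k-1}]$. For each such $k$, apply Lemma \ref{dom}(b) with $R=W_i$, $y=0$ and $\gamma=g/2$. When we average with the coefficients $p_k$, the terms containing $\tau$ cancel, and
\[
W_i\le Q_i^{g/2}+\sum_kp_k\,\theta_{ik}Q_{<k}^{g/2}.
\]
By (\ref{kingman}), the time average of $\E W_i(t)$ is at most $\sum_kp_ks_{ik}/g=2u_i(g)/g^2$. The ergodic theorem and Fatou's lemma give the first inequality. The second follows from $K_i\ge u_i(g)\int_g^\infty\gamma^{-3}d\gamma$.
\end{proof}

\section{Performance metrics and special cases}\label{special}
We return to the model of Section \ref{model}. By Little's law, the mean delay of a unit of class $i$ work is $\E W_i/\rho_i$, so its worst value is $K_i/\rho_i$.

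\subsection{Two classes}
Let $\phi=(\xi,1-\xi)$, with the classes numbered so that $(\xi-\rho_1)/\sigma_1\ge(1-\xi-\rho_2)/\sigma_2$. Then
\[
K_1=\frac{\sigma_1^2}{2(\xi-\rho_1)},\qquad K_2=\frac{(\sigma_1+\sigma_2)^2}{2(1-\bar\rho)}-\frac{\sigma_1^2}{2(\xi-\rho_1)}.
\]
If $1-\xi=\rho_2$, the guaranteed rate of class 2 gives no finite bound. Dropping the unwanted term in (\ref{Ubound}) gives only $(\sigma_1+\sigma_2)^2/(2(1-\bar\rho))$. In contrast, $K_2=(2\sigma_1\sigma_2+\sigma_2^2)/(2(1-\bar\rho))$, which is smaller by an unbounded factor as $\sigma_2/\sigma_1\to0$.

\subsection{Three classes}
Let $\phi=(0.5,0.3,0.2)$, $\rho=(0.3,0.3,0.3)$ and $\sigma=(1,1,1)$. Then $(\gamma_1,\gamma_2,\gamma_3)=(1/5,\,3/40,\,1/30)$, and (\ref{Ksum}) gives
\[
(K_1,K_2,K_3)=(5/2,\ 55/6,\ 100/3).
\]
The sum is $45=\bar\sigma^2/(2(1-\bar\rho))$, as it should be.

\subsection{Multinomial batches}
Suppose that $a=0$ and that a batch has a geometric number of jobs, with values in $\{1,2,\dots\}$ and mean $m$. Each job independently has type $j$ with probability $p_j>0$, and an exponential size of mean one. The numerical example of \cite{dim} has this batch structure with $N=m=2$.

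Here $\sigma_j^2=2\lambda mp_j(1+(m-1)p_j)$ and $\lambda\E\bar B^2=2\lambda m^2$. The Cauchy--Schwarz inequality gives $\bar\sigma^2\le2\lambda m(N+m-1)$. So by (\ref{result}),
\[
\sum_i|K_i-\E W_i|\le\frac{N-1}{m}\sum_i\E W_i
\]
for all weights and every load below one.

\section{Conclusion}
For GPS with structured Poisson batches, the largest mean workload of each class under given means and variances has a closed form for any number of classes. Synchronous batches attain it. Under a third moment condition it has the right order for every input, and it determines which mean delay targets can be guaranteed.

Three questions remain open. The first is the sharp bound when the whole covariance matrix is prescribed, and in particular for independent classes. The second is the best constant in Theorem \ref{lower}; the one obtained here is very small. The third is a sharp bound for the retrial system, including batches combined with unequal retrial rates, which Theorem \ref{retrial} does not cover.

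\appendix
\section{On the probability of the events $E_j$}\label{app}
We use the notation of the proof of Theorem \ref{lower}.

Let $j$ be large, and let $Q$ be the stationary workload of class $j$ when it is served alone at unit speed. Then $W_j\ge Q$. The Pollaczek--Khinchine transform gives
\[
\E Q=\frac{\sigma_j^2}{2(1-\rho_j)}\ge2T,\qquad\E Q^2=2(\E Q)^2+\frac{\lambda\E B_j^3}{3(1-\rho_j)}\le\Big(2+\frac{4\kappa}3\Big)(\E Q)^2 .
\]
By the Paley--Zygmund inequality, $\Pb(E_j)\ge\Pb(Q>\E Q/2)\ge1/(8+16\kappa/3)$.

Now suppose that $\gamma\sigma_j<1$, and put
\[
H(t)=\frac{\gamma}{\sigma_j}\Big(A_j(0,t/\gamma^2]-\rho_jt/\gamma^2\Big).
\]
This is a centred compound Poisson process with nonnegative jumps, and $\E H(t)^2=t$, $\E H(t)^3\le\kappa t$. With $M=N+2$ and $\varepsilon=1/(32N)$, the event $E_j$ contains
\begin{equation}\label{event}
\{H(t)-H(s)\ge M(t-s)-\varepsilon\ \text{ for all }0\le s\le t\le1\}.
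\end{equation}
Choose $\eta=1/n$, with an integer $n$ depending only on $N$, such that
\[
M^2\eta\le1/512,\qquad M\eta\le\varepsilon/4,\qquad\eta\le\varepsilon^2/128 .
\]

Let $G=H(\eta)$. Since $e^{-z}-1+z\le z^2/2$ for $z\ge0$, we have $\E e^{-\alpha G}\le e^{\eta\alpha^2/2}$ for $\alpha\ge0$. Hence $\Pb(G<-z)\le e^{-z^2/(2\eta)}$ for $z>0$, and $\E(G^-)^3\le4\eta^{3/2}$. If $\E(G^-)^2\ge\eta/2$, the Cauchy--Schwarz inequality gives $\E G^+=\E G^-\ge\sqrt\eta/16$. Otherwise $\E(G^+)^2>\eta/2$. In both cases
\[
\E(G^+)^2\ge\eta/256,\qquad\E(G^+)^3=\E G^3+\E(G^-)^3\le(\kappa+4)\eta .
\]
By H\"older's inequality,
\[
\eta/512\le\E[G^2;\,G\ge M\eta]\le\big((\kappa+4)\eta\big)^{2/3}\,\Pb(G\ge M\eta)^{1/3}.
\]
Thus $\Pb(G\ge M\eta)\ge\beta:=\eta/(512^3(\kappa+4)^2)$.

By Kolmogorov's inequality, with probability at least $1/2$ we have $H(t)-H(s)\ge-\varepsilon/4$ for all $0\le s\le t\le\eta$. Both this event and $\{G\ge M\eta\}$ are preserved when jumps are added. So they occur together with probability at least $\beta/2$.

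With probability at least $(\beta/2)^n$, the same happens on each of the $n$ consecutive blocks of length $\eta$. An interval $[s,t]\subseteq[0,1]$ consists of full blocks and at most two partial ones. Therefore
\[
H(t)-H(s)\ge M(t-s-2\eta)-\varepsilon/2\ge M(t-s)-\varepsilon ,
\]
which is (\ref{event}). We may take $p=\min\{(\beta/2)^n,\ 1/(8+16\kappa/3)\}$.

\begin{thebibliography}{99}
\bibitem{bbrw} E.S. Badila, O.J. Boxma, J.A.C. Resing, E.M.M. Winands, Queues and risk models with simultaneous arrivals, Adv. Appl. Probab. 46 (2014) 812--831.
\bibitem{bpt} D. Bertsimas, I.Ch. Paschalidis, J.N. Tsitsiklis, Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance, Ann. Appl. Probab. 4 (1994) 43--75.
\bibitem{bbj} S. Borst, O. Boxma, P. Jelenkovi\'c, Reduced-load equivalence and induced burstiness in GPS queues with long-tailed traffic flows, Queueing Syst. 43 (2003) 273--306.
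\bibitem{bi} O. Boxma, J. Ivanovs, Two coupled L\'evy queues with independent input, Stoch. Syst. 3 (2013) 574--590.
\bibitem{bl} A. Burchard, J. Liebeherr, A general per-flow service curve for GPS, Proc. 30th International Teletraffic Congress, 2018.
\bibitem{cm} E.G. Coffman, I. Mitrani, A characterization of waiting time performance realizable by single-server queues, Oper. Res. 28 (1980) 810--821.
\bibitem{cb} J.W. Cohen, O.J. Boxma, Boundary Value Problems in Queueing System Analysis, North-Holland, 1983.
\bibitem{dim} I. Dimitriou, On the power series approximations of a structured batch arrival two-class retrial system with weighted fair orbit queues, arXiv:1806.02033 (2018).
\bibitem{fi} G. Fayolle, R. Iasnogorodski, Two coupled processors: the reduction to a Riemann--Hilbert problem, Z. Wahrsch. Verw. Gebiete 47 (1979) 325--351.
\bibitem{fg} A. Federgruen, H. Groenevelt, Characterization and optimization of achievable performance in general queueing systems, Oper. Res. 36 (1988) 733--741.
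\bibitem{fuj} S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. 5 (1980) 186--196.
\bibitem{kella} O. Kella, Parallel and tandem fluid networks with dependent L\'evy inputs, Ann. Appl. Probab. 3 (1993) 682--695.
\bibitem{kw} O. Kella, W. Whitt, Stability and structural properties of stochastic storage networks, J. Appl. Probab. 33 (1996) 1169--1180.
\bibitem{king} J.F.C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962) 315--324.
\bibitem{lp} G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.
\bibitem{pg} A.K. Parekh, R.G. Gallager, A generalized processor sharing approach to flow control in integrated services networks: the single-node case, IEEE/ACM Trans. Netw. 1 (1993) 344--357.
\bibitem{rr} K. Ramanan, M.I. Reiman, The heavy traffic limit of an unbalanced generalized processor sharing model, Ann. Appl. Probab. 18 (2008) 22--58.
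\bibitem{wlb} J. Walraevens, J.S.H. van Leeuwaarden, O.J. Boxma, Power series approximations for two-class generalized processor sharing systems, Queueing Syst. 66 (2010) 107--130.
\bibitem{ys} O. Yaron, M. Sidi, Generalized processor sharing networks with exponentially bounded burstiness arrivals, Proc. IEEE INFOCOM, 1994.
\bibitem{ztk} Z.-L. Zhang, D. Towsley, J. Kurose, Statistical analysis of the generalized processor sharing scheduling discipline, IEEE J. Sel. Areas Commun. 13 (1995) 1071--1080.
\end{thebibliography}

\end{document}
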